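# A Short Convergence Proof for Momentum Multi-Marginal Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Multi-Marginal Schrödinger Bridge Matching (3MSBM), due to Theodoropoulos, Saravanos, Theodorou and Liu, alternates Markovian and reciprocal projections in phase space. Its main guarantee is that the iterates converge in relative entropy to the multi-marginal Schrödinger bridge. We derive this guarantee from one inequality: a mixture of bridges that has the prescribed marginals and is nearly Markov is close to the optimum. The proof extracts no limit point of the iterates. It uses no Schrödinger potentials, no characterization of Markov reciprocal measures, and no regularity of drifts. The required properties of the Markovian projection are proved from the chain rule. For compactly supported marginals, the same argument gives a geometric rate.

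## 1 Introduction

Many dynamical systems are observed only through unpaired snapshots. The Schrödinger Bridge (SB) reconstructs the motion between two snapshots as the path law closest in relative entropy to a reference process [Léonard, 2014]. With several snapshots, a reference process in phase space produces smooth trajectories and leads to the momentum multi-marginal Schrödinger Bridge (mmSB) [Chen et al., 2019].

Matching methods compute such bridges by alternating two projections [Peluchetti, 2023; Shi et al., 2023]. Theodoropoulos et al. [2025] adapted this scheme to the mmSB, and their Theorem 3.5 states that it converges in relative entropy. Theirs is the only argument we know for the phase-space scheme. It imports Pythagorean identities from Shi et al. [2023] and shows that consecutive iterates become close. It then passes to a limit along subsequences, and identifies the limit by characterizing the mmSB as a Markov reciprocal measure.

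This route also leaves a step to be supplied. Identifying a weak limit does not show that the relative entropy to it vanishes, since lower semicontinuity bounds that entropy from the wrong side. Quantitative analyses avoid the difficulty, but they concern other settings (Table 1).

*Table 1: Convergence results for alternating Markovian and reciprocal projections.*

| | Setting | Main hypotheses | Rate |
|---|---|---|---|
| Peluchetti [2023]; Shi et al. [2023] | first order, two marginals | regularity, finite entropy | none |
| Sokolov and Korotin [2025] | finite state space | full support | geometric |
| Gentiloni Silveri et al. [2025] | first order, two marginals | (weak) log-concavity, long horizon | geometric |
| Theodoropoulos et al. [2025] | phase space | regularity, finite entropy | none |
| **This paper** | phase space | second moments, finite entropy | geometric for compact supports |

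In this work, we bound the error of an iterate directly by the progress made in the next step. Our contributions are the following.

- We prove an inequality that controls the distance to the mmSB by the distance to the Markov measures (Proposition 3.3). The convergence theorem follows in a few lines.
- We construct the Markovian projection under finite entropy alone (Proposition 3.2), so no lemma of the earlier convergence proofs is assumed.
- We obtain a geometric rate for compactly supported marginals with no further work.

## 2 Preliminaries

### 2.1 Schrödinger Bridge

For a random element $Y$, write $\mathbb P_Y$ for its law and $\mathbb P_{|Y}$ for the conditional law given $Y$. All spaces are Polish. We use the chain rule

$$\mathrm{KL}(\mathbb P|\mathbb W)=\mathrm{KL}(\mathbb P_Y|\mathbb W_Y)+\mathbb E_{\mathbb P}\,\mathrm{KL}(\mathbb P_{|Y}|\mathbb W_{|Y}),$$

together with Pinsker's inequality and the lower semicontinuity of KL in total variation.

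Schrödinger bridges exist by a classical theorem of Csiszár [1975, Theorems 2.1 and 2.2]. Let $\mathcal C$ be a convex set of probability measures, closed in total variation, on which $\mathrm{KL}(\cdot|\mathbb Q)$ is not identically infinite. Then $\mathrm{KL}(\cdot|\mathbb Q)$ has a unique minimizer $\mathbb P^\star$ in $\mathcal C$, and

$$\mathrm{KL}(\mathbb P|\mathbb Q)\ge \mathrm{KL}(\mathbb P|\mathbb P^\star)+\mathrm{KL}(\mathbb P^\star|\mathbb Q),\qquad \mathbb P\in\mathcal C. \tag{1}$$

### 2.2 Momentum Multi-Marginal Schrödinger Bridge

Fix times $0=t_0<\dots<t_N=T$, with $N\ge1$, and probability measures $q_0,\dots,q_N$ on $\mathbb R^d$. Let $m_t=(x_t,v_t)$ be the canonical process on $C([0,T];\mathbb R^{2d})$. The reference $\mathbb Q$ is the law of

$$dx_t=v_t\,dt,\qquad dv_t=\sigma\,dW_t,\qquad \sigma>0.$$

Put $X_n=x_{t_n}$ and $X=(X_0,\dots,X_N)$, and write $x=(x_0,\dots,x_N)$ for a value of $X$. A path measure $\mathbb P$ is

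- *feasible* if $X_n\sim q_n$ for every $n$;
- *reciprocal* if $\mathbb P=\int \mathbb Q_{|X=x}\,\mathbb P_X(dx)$;
- *Markov at $t$* if past and future are independent given $m_t$, and *Markov* if this holds for every $t$.

**Assumption 2.1.**
(i) Some feasible $\mathbb P$ has $\mathrm{KL}(\mathbb P|\mathbb Q)<\infty$.
(ii) Each $q_n$ has a finite second moment, and $\mathbb E_{\mathbb Q}[|v_0|^2\mid x_0]\le C(1+|x_0|^2)$.

The mmSB is the feasible minimizer $\mathbb P^\star$ of $\mathrm{KL}(\cdot|\mathbb Q)$. We write $q^\star=\mathbb P^\star_X$. Throughout, $C$ denotes positive constants depending only on $\mathbb Q$, the times and the marginals.

Theodoropoulos et al. assume finite entropies and leave their regularity conditions on $\mathbb Q$ and $q_n$ unspecified. Part (ii) takes the place of those conditions, and it follows from (i) whenever $\mathbb Q$ has a Gaussian initial law. Appendix B.5 checks this and treats other initial laws, including the flat one.

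## 3 Convergence of Momentum Multi-Marginal Schrödinger Bridge Matching

Start from a feasible reciprocal measure $\mathbb P^0$. As in Theodoropoulos et al. [2025, Appendix B.4], the scheme is

$$\mathbb V^i=\operatorname*{arg\,min}_{\mathbb W\text{ Markov}}\mathrm{KL}(\mathbb P^i|\mathbb W),\qquad \mathbb P^{i+1}=\int\mathbb Q_{|X=x}\,\mathbb V^i_X(dx). \tag{2}$$

We need one fact about each step. All proofs are in Appendix B.

### 3.1 Intermediate Paths

We observe each bridge once between consecutive snapshots. For $1\le n\le N$, let $s_n=(t_{n-1}+t_n)/2$ and $Z_n=m_{s_n}$. Put $Z=(Z_1,\dots,Z_N)$.

**Lemma 3.1 (Gaussian bounds).** Under $\mathbb Q_{|X=x}$, the vector $Z$ has a density $K(z|x)$ satisfying

$$-C(1+|x|^2+|z|^2)\le\log K(z|x)\le C,\qquad \int|z|^2K(z|x)\,dz\le C(1+|x|^2).$$

The same holds for each subvector of $Z$, whose density we also denote by $K$.

### 3.2 Bridge Matching for Momentum Systems

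A finite set $S\subset(0,T)$ cuts a path into pieces $Y_0,\dots,Y_k$, each including its endpoints. Define $\mathbb P^S$ by drawing the pieces in order. The first has its law under $\mathbb P$, and each later piece has its conditional law under $\mathbb P$ given only its starting state. Thus $\mathbb P^S$ is Markov at the times in $S$, and each piece has the same law under $\mathbb P^S$ as under $\mathbb P$. If $\mathbb P$ is already Markov at these times, then $\mathbb P^S=\mathbb P$.

**Proposition 3.2 (Markovian projection).**

(a) If $\mathbb W$ is Markov at the times in $S$, then

$$\mathrm{KL}(\mathbb P|\mathbb W)=\mathrm{KL}(\mathbb P|\mathbb P^S)+\mathrm{KL}(\mathbb P^S|\mathbb W). \tag{3}$$

(b) Suppose $\mathbb P$ has finite entropy relative to some Markov measure. Then there is a Markov measure $\mathbb V$ with the one-time marginals of $\mathbb P$ such that

$$\mathrm{KL}(\mathbb P|\mathbb W)\ge\mathrm{KL}(\mathbb P|\mathbb V)+\mathrm{KL}(\mathbb V|\mathbb W)\quad\text{for every Markov }\mathbb W. \tag{4}$$

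In particular, $\mathbb V$ is the unique Markov minimizer of $\mathrm{KL}(\mathbb P|\cdot)$.

Both steps of (2) therefore preserve feasibility. Neither increases $\mathrm{KL}(\cdot|\mathbb Q)$, by (4) for the first step and the chain rule for the second. Since the minimizer is unique, **$\mathbb P^\star$ is Markov and reciprocal.**

### 3.3 Convergence

The next inequality is the core of the proof.

**Proposition 3.3 (Nearly Markov implies nearly optimal).** There is a function $\varepsilon(L)$, tending to $0$ as $L\to\infty$, with the following property. For every feasible reciprocal $\mathbb P$ with $\mathrm{KL}(\mathbb P|\mathbb P^\star)<\infty$, every Markov $\mathbb V$, and every $L\ge1$,

$$\mathrm{KL}(\mathbb P|\mathbb P^\star)\le e^{CL^2}\,\mathrm{KL}(\mathbb P|\mathbb V)+\varepsilon(L). \tag{5}$$

If $|X|\le L$ almost surely under $\mathbb P^\star$, the term $\varepsilon(L)$ can be omitted.

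The idea is that a Markov measure makes $X_0,\dots,X_N$ independent given $Z$. For fixed $z$, the log-likelihood ratio of two such laws of $(X,Z)$ is then a sum of functions of one snapshot each. Such a sum has the same mean under every coupling of the marginals.

**Theorem 3.4 (Convergence of 3MSBM).** Let Assumption 2.1 hold, and let $\mathbb P^0$ be feasible and reciprocal with $\mathrm{KL}(\mathbb P^0|\mathbb P^\star)<\infty$. Then the iterates (2) are well defined and feasible, and

$$\mathrm{KL}(\mathbb P^i|\mathbb P^\star)\to0,\qquad \mathrm{KL}(\mathbb V^i|\mathbb P^\star)\to0.$$

The mmSB $\mathbb P^\star$ is a fixed point of (2), and it is the only feasible fixed point of finite entropy relative to $\mathbb P^\star$ or to $\mathbb Q$. If the marginals are compactly supported, the convergence is geometric.

The condition on $\mathbb P^0$ is also assumed in the original proof. By (1), it holds whenever $\mathrm{KL}(\mathbb P^0|\mathbb Q)<\infty$.

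## 4 Conclusion and Limitations

Each iteration lowers the error by at least the distance of the current iterate to the Markov measures, and (5) shows that this distance controls the error. The reference process enters only through its Markov property and Lemma 3.1.

Like the original theorem, Theorem 3.4 concerns exact projections. It does not address network approximation, time discretization or inexact sampling of velocities. The constant in the geometric rate is crude, especially in high dimension or at small noise.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $X$ | positions at the snapshot times |
| $Z$ | phase-space states at the midpoints |
| $K$ | density of $Z$, or of a subvector, given $X$ under $\mathbb Q$ |
| $\mathbb P^S$ | $\mathbb P$ made Markov at the times in $S$ |
| $\mathbb P^\star,\ q^\star$ | the mmSB and its coupling |
| $\mathbb P^i,\ \mathbb V^i$ | reciprocal and Markov iterates |

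## B Proofs

### B.1 Proof of Lemma 3.1

A transition of $\mathbb Q$ over a time $u>0$ is Gaussian. Its mean is linear in the starting state, and its covariance $\sigma^2\begin{pmatrix}u^3/3&u^2/2\\u^2/2&u\end{pmatrix}\otimes I_d$ is nonsingular. Hence, given $(X,v_0)$, every subvector of $Z$ is Gaussian with a fixed nonsingular covariance and a mean linear in $(X,v_0)$. Averaging over $v_0$, with Jensen's inequality for the lower bound, proves the lemma provided that

$$\mathbb E_{\mathbb Q}[|v_0|^2\mid X=x]\le C(1+|x|^2).$$

By Bayes' rule, the law of $v_0$ given $X=x$ is its law given $x_0$ reweighted by $e^{-U}$, where $U$ is a positive definite quadratic form in $(x_n-x_0-t_nv_0)_{n=1}^N$. Reweighting by a decreasing function of $U$ cannot increase the mean of $U$. Thus $\mathbb E_{\mathbb Q}[U\mid X=x]\le C(1+|x|^2)$ by Assumption 2.1(ii). Since $|v_0|^2\le C(U+|x|^2)$, the bound follows. ∎

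### B.2 Proof of Proposition 3.2

**(a)** Let $\xi_j$ be the starting state of $Y_j$. For $j\ge1$, it is a function of the earlier pieces $Y_{<j}$. The chain rule and the Markov property of $\mathbb W$ give

$$\mathrm{KL}(\mathbb P|\mathbb W)=\mathrm{KL}(\mathbb P_{Y_0}|\mathbb W_{Y_0})+\sum_{j\ge1}\mathbb E_{\mathbb P}\,\mathrm{KL}(\mathbb P_{Y_j|Y_{<j}}\,|\,\mathbb W_{Y_j|\xi_j}).$$

Apply the chain rule again, now conditioning on $(\xi_j,Y_j)$. The $j$-th summand becomes

$$I_{\mathbb P}(Y_j;Y_{<j}\mid\xi_j)+\mathbb E_{\mathbb P}\,\mathrm{KL}(\mathbb P_{Y_j|\xi_j}\,|\,\mathbb W_{Y_j|\xi_j}),$$

where $I_{\mathbb P}$ is conditional mutual information. The terms involving $\mathbb W$, including the term for $Y_0$, add up to $\mathrm{KL}(\mathbb P^S|\mathbb W)$. Taking $\mathbb W=\mathbb P^S$ shows that the remaining terms add up to $\mathrm{KL}(\mathbb P|\mathbb P^S)$.

**(b)** By (3), the numbers $a(S)=\mathrm{KL}(\mathbb P|\mathbb P^S)$ are bounded. For $S\subset S'$, taking $\mathbb W=\mathbb P^{S'}$ in (3) gives

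$$\mathrm{KL}(\mathbb P^S|\mathbb P^{S'})=a(S')-a(S)\le\sup a-a(S).$$

By Pinsker's inequality, the net $(\mathbb P^S)$, indexed by finite sets under inclusion, is Cauchy in total variation. Its limit $\mathbb V$ has the one-time marginals of $\mathbb P$, and lower semicontinuity turns (3) into (4).

Each $t\in(0,T)$ eventually belongs to $S$, so it remains to check that being Markov at $t$ survives limits in total variation. For a future event $E$, consider $\inf_\phi\mathbb E(\mathbf 1_E-\phi)^2$ over $[0,1]$-valued $\phi$. Being Markov at $t$ means that, for every such $E$, this infimum is the same over functions of the path up to $t$ as over functions of $m_t$. Both infima are Lipschitz in total variation, so their equality passes to $\mathbb V$. ∎

### B.3 Proof of Proposition 3.3

Let $q=\mathbb P_X$ and $h=dq/dq^\star$. Both $\mathbb P$ and $\mathbb P^\star$ are reciprocal, so $\mathrm{KL}(\mathbb P|\mathbb P^\star)=\int h\log h\,dq^\star$. Set

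$$D(a|b)=a\log(a/b)-a+b\ge0,$$

$$w(x)=1+|x|^2+\sum_{n=0}^N\Big(\mathbb E_q[|X|^2\mid X_n=x_n]+\mathbb E_{q^\star}[|X|^2\mid X_n=x_n]\Big).$$

**Step 1: cut at the midpoints.** Take $S=\{s_1,\dots,s_N\}$, so that the $n$-th piece contains exactly one snapshot, $X_n$. By construction, the density of $(X,Z)$ under $\mathbb P^S$ with respect to $q_0\otimes\dots\otimes q_N\otimes dz$ is

$$\frac{\prod_{n=0}^N\mathbb E_q[K(z_n,z_{n+1}|X)\mid X_n=x_n]}{\prod_{n=1}^N\mathbb E_q[K(z_n|X)]}, \tag{6}$$

where $z_0$ and $z_{N+1}$ are omitted. Since $\mathbb P^\star$ is Markov, its density is (6) with $q^\star$ in place of $q$. Let $F(x,z)$ be the first density divided by the second.

Apply Lemma 3.1 to each factor, using Jensen's inequality for the lower bounds. For every $z$, this shows that $\log F(\cdot,z)$ is a sum of $q_n$-integrable functions of the single variables $x_n$, and that

$$|\log F(x,z)|\le C\big(w(x)+|z|^2\big). \tag{7}$$

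The laws of $(X,Z)$ under $\mathbb P$ and $\mathbb P^S$ have densities $h$ and $F$ with respect to $q^\star(dx)K(z|x)\,dz$. By the chain rule and (3),

$$\iint D(h|F)\,K\,dz\,dq^\star\le\mathrm{KL}(\mathbb P|\mathbb P^S)\le\mathrm{KL}(\mathbb P|\mathbb V). \tag{8}$$

**Step 2: use the marginals.** Define

$$G(x,z)=h\log h-h+1-(h-1)\log F=D(h|F)-D(1|F).$$

Then $G\le D(h|F)$. Since $q$ and $q^\star$ have the same marginals, $\int(h-1)\log F(\cdot,z)\,dq^\star=0$. Therefore

$$\int G(x,z)\,q^\star(dx)=\mathrm{KL}(\mathbb P|\mathbb P^\star)\qquad\text{for every }z. \tag{9}$$

**Step 3: average over $z$.** Let $\gamma$ be the uniform density on the unit ball of $\mathbb R^{2dN}$. Put $\gamma_x=\gamma$ if $|x|\le L$, and $\gamma_x=K(\cdot|x)$ otherwise. Lemma 3.1 gives $\gamma_x\le e^{CL^2}K(\cdot|x)$ for all $x$. Integrating (9) against $\gamma$ yields

$$\mathrm{KL}(\mathbb P|\mathbb P^\star)=\iint G\,\gamma_x\,dz\,dq^\star+\int_{|x|>L}(h-1)\Big[\int (K-\gamma)\log F\,dz\Big]dq^\star.$$

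All integrals converge absolutely by (7) and Lemma 3.1, which also bound the bracket in absolute value by $Cw(x)$. For the first term, use $G\le D(h|F)$ and (8). We obtain

$$\mathrm{KL}(\mathbb P|\mathbb P^\star)\le e^{CL^2}\,\mathrm{KL}(\mathbb P|\mathbb V)+C\int_{|x|>L}w\,d(q+q^\star). \tag{10}$$

If $q^\star$ is carried by $\{|x|\le L\}$, then so is $q$, and the last term vanishes.

In general, under every coupling of the marginals,

$$\mathbb E(|X|^2-L)_+\le\tau(L):=\sum_{n=0}^N\int\Big(|x_n|^2-\frac L{N+1}\Big)_+dq_n,$$

and $\tau(L)\to0$. Insert $|X|^2\le L+(|X|^2-L)_+$ into each term of $w$. This bounds $w$ by $CL$ plus a nonnegative function whose mean under both $q$ and $q^\star$ is at most $C\tau(L)$. The set $\{|x|>L\}$ has mass at most $C/L^2$ under both measures. The last term of (10) is therefore at most $\varepsilon(L):=C(1/L+\tau(L))$, which does not depend on $\mathbb P$. ∎

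### B.4 Proof of Theorem 3.4

Let $H_i=\mathrm{KL}(\mathbb P^i|\mathbb P^\star)$, and suppose that $\mathbb P^i$ is feasible with $H_i<\infty$. Since $\mathbb P^\star$ is Markov, Proposition 3.2 shows that $\mathbb V^i$ exists and is feasible. Hence $\mathbb P^{i+1}$ is feasible too. Since $\mathbb P^\star$ is reciprocal, the chain rule and (4) give

$$H_{i+1}=\mathrm{KL}(\mathbb V^i_X|q^\star)\le\mathrm{KL}(\mathbb V^i|\mathbb P^\star)\le H_i-\mathrm{KL}(\mathbb P^i|\mathbb V^i). \tag{11}$$

By induction, the scheme is well defined and $H_i$ decreases to a finite limit. Combining (5) and (11),

$$H_i\le e^{CL^2}(H_i-H_{i+1})+\varepsilon(L).$$

Let $i\to\infty$ and then $L\to\infty$. This gives $H_i\to0$, and (11) gives $\mathrm{KL}(\mathbb V^i|\mathbb P^\star)\to0$.

For compact supports, fix $L$ large enough to omit $\varepsilon(L)$. Then $H_{i+1}\le(1-e^{-CL^2})H_i$.

Finally, $\mathbb P^\star$ is fixed because it is Markov and reciprocal. Any feasible fixed point of finite entropy is reciprocal and, using (1) if needed, is an admissible $\mathbb P^0$. Starting there makes $H_i$ constant, hence zero. ∎

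### B.5 Scope of Assumption 2.1

We use the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ for $f\ge0$. It shows that a vector which is Gaussian under $\mathbb Q$ is square integrable under every $\mathbb P$ of finite entropy.

**Gaussian initial law.** Here $X$ is Gaussian under $\mathbb Q$, so (i) gives the second moments. The bound on $v_0$ is immediate.

**Independent initialization.** The 3MSBM algorithm starts from $\mathbb P^0_X=q_0\otimes\dots\otimes q_N$. Suppose $N\ge2$ and $\mathrm{KL}(\mathbb P^0|\mathbb Q)<\infty$. For any initial law, the vectors

$$\frac{X_{n+1}-X_n}{t_{n+1}-t_n}-\frac{X_n-X_{n-1}}{t_n-t_{n-1}},\qquad 0<n<N,$$

are Gaussian under $\mathbb Q$, hence square integrable under $\mathbb P^0$. A sum of independent vectors is square integrable only if each summand is. So the $q_n$ again have finite second moments.

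**Flat initial law.** Let $\mathbb Q^\flat$ start from Lebesgue measure on phase space, and let the $q_n$ have finite second moments. The probability measure $\mathbb Q\propto e^{-|X_0|^2-|X_1|^2}\mathbb Q^\flat$ is Markov and has the same bridges. Under it, $(X,Z)$ is a nondegenerate Gaussian vector, so Lemma 3.1 holds. On feasible measures, the entropies relative to $\mathbb Q$ and $\mathbb Q^\flat$ differ by a constant. The minimizer and the iterates are thus unchanged, and the proof applies.

## C Control Form of the Bridge

Theodoropoulos et al. [2025, Theorem 3.1] also give a feedback formula for softly pinned bridges. It is not needed above. For completeness, we note that it follows from the textbook completion of squares.

Write $dm_t=(Am_t+Ba_t)\,dt+\sigma B\,dW_t$, where $A(x,v)=(v,0)$ and $Ba=(0,a)$. Fix $m_0$ and $R\succ0$. Over adapted square-integrable controls, minimize

$$J(a)=\mathbb E\Big[\int_0^T\frac{|a_t|^2}{2\sigma^2}\,dt+\frac12\sum_{n=1}^N(m_{t_n}-\bar m_n)^\top R\,(m_{t_n}-\bar m_n)\Big].$$

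Solve $\dot P=AP+PA^\top-\sigma^2BB^\top$ and $\dot r=Ar$ backward on each interval $(t_{n-1},t_n]$, with terminal values

$$P_n^{-1}=P_{n^+}^{-1}+R,\qquad P_n^{-1}r_n=P_{n^+}^{-1}r_{n^+}-R\bar m_n,\qquad P_{N^+}^{-1}=0.$$

Here $n^+$ denotes the right limit at $t_n$. The normalization of $J$, the sign in $\dot r$ and the convention at $t_N$ are adjusted from the printed statement to agree with its feedback formula.

Variation of constants gives $P_t\succ0$. Put $y=m+r$. Between snapshots, Itô's formula gives

$$d\big(\tfrac12y^\top P^{-1}y\big)+\frac{|a|^2}{2\sigma^2}\,dt=\frac{|a+\sigma^2B^\top P^{-1}y|^2}{2\sigma^2}\,dt+\frac{\sigma^2}2\operatorname{tr}(B^\top P^{-1}B)\,dt+dM_t,$$

where $M$ is a martingale. Across $t_n$, the quantity $\frac12y^\top P^{-1}y$ drops by the $n$-th penalty plus a constant, and it is zero after $t_N$. Summing over the intervals,

$$J(a)=\text{const}+\frac1{2\sigma^2}\,\mathbb E\int_0^T|a_t+\sigma^2B^\top P_t^{-1}(m_t+r_t)|^2\,dt.$$

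The optimal control is therefore $Ba^\star_t=-\sigma^2BB^\top P_t^{-1}(m_t+r_t)$.

## D Extended Related Works

**Schrödinger Bridge.** Making a measure Markov at finitely many times is a known operation [Boubel and Juillet, 2022; Pitcho, 2026]. It is also known that this operation lowers entropy, so that entropy minimizers are Markov [Léonard, 2014; Benamou et al., 2018; Baradat and Léonard, 2020]. We claim no novelty for (3). Obtaining a Cauchy family from an entropy identity and Pinsker's inequality follows Csiszár [1975]. The cancellation in (9) is the usual verification argument of entropic optimal transport, applied here to approximate potentials read off at the midpoints.

**Bridge Matching.** The alternating scheme and the descent inequality (11) are due to Peluchetti [2023] and Shi et al. [2023]. The closest precedent for (5) is Sokolov and Korotin [2025]. On a finite state space, they bound the error by the one-step decrease, using strong convexity and lower bounds on the bridge kernel and the marginals. Kholkin et al. [2026] use a Doeblin minorization on bounded supports to control the marginals of a related scheme. Step 3 of Appendix B.3 is also a minorization in the manner of Doeblin. Gentiloni Silveri et al. [2025] proceed differently, through a contraction estimate for the Markovian projection. To our knowledge, inequality (5) is new.

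**Multi-Marginal.** Park and Lee [2025] extend Markovian fitting to several marginals for first-order dynamics. Dazzini et al. [2026] study a single Markovian projection of kinetic bridge mixtures. The phase-space iteration and its convergence statement are due to Theodoropoulos et al. [2025].
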